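# Differentially Private Linear Regression with Linked Data at the Perfect-Linkage Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Paquette and Kolaczyk bounded the error of private regression after record linkage by the variance of the Lahiri–Larsen estimator plus a cost of privacy. Neither term vanishes with the regression noise. We show that this loss is avoidable. Under bounded blocks or exchangeable linkage errors, and above an explicit sample size, a polynomial-time algorithm with $\rho$-zero-concentrated privacy has mean squared error of order $\sigma^2\{d^2/n+(M+1)^2d^3/(n^2\rho)\}$. Here $M$ is the sensitivity of the matching probability matrix. The bound has no linkage-error term and no logarithm. For general matrices, $\sigma$ is replaced by a quantity that we call the resolution of the linkage. We prove matching lower bounds, including the dependence on $M$ and on the resolution. A second algorithm improves the earlier bound with no condition on the sample size or on dependence among linkage errors.

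## Media Summary

When two files are merged without a common identifier, some records are paired wrongly. The usual correction removes the resulting bias but leaves extra variability, and it calls for extra noise when privacy must be protected. We give a private method that gradually discounts implausible pairings. For common linkage schemes, wrong pairings then cost only a constant factor in accuracy.

## 1. Introduction

Suppose that

$$y=X\beta+e,\qquad e\sim\mathcal N(0,\sigma^2I_n),\qquad \beta\in\mathbb R^d,\quad \|\beta\|\le c_0,$$

and that $X$ and $y$ are held in different files. An external party links the files. It hands the analyst $X$, a permuted response vector $z$, and a matrix $Q$ of matching probabilities. The analyst must release a differentially private estimate of $\beta$.

Lin, Paquette and Kolaczyk (2024), henceforth LPK, introduced this problem. They privatized the estimator of Lahiri and Larsen (2005), whose covariance is denoted $\Sigma^{\rm RL}$. Their noisy gradient method has squared error of order

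$$\operatorname{tr}\Sigma^{\rm RL}+(c_0^2+\sigma^2\ln n)\,\frac{(M+1)^2d^3\ln n}{n^2\rho},\qquad \rho\asymp\frac{\epsilon^2}{\ln(1/\delta)}.\tag{1}$$

This is their Theorem 4.4 on noisy gradient descent together with its corollary, with the factors $M$ and $c_0$ restored from the proof.

Both terms of (1) can be far too large when the signal is strong. For example, let $d=1$, let the records form pairs with $x=\pm1$, and swap each pair independently with probability $1/4$. Then $\Sigma^{\rm RL}=(4\sigma^2+6\beta^2)/n$, whereas least squares with correct links has variance $\sigma^2/n$.

Write

$$\mathcal R=\frac{d^2}{n}+\frac{(M+1)^2d^3}{n^2\rho}.$$

We prove three results.

1. **Main bound.** If the linkage errors are weakly dependent and $n$ exceeds an explicit threshold, an annealed kernel method has risk $O(r^2\mathcal R)$, where $r\ge\sigma$ is the resolution of the linkage (Theorem 4.2). For bounded blocks and for exchangeable linkage errors, the two schemes considered by LPK, $r=\sigma$. Both terms of (1) then improve by factors that are unbounded as $\sigma/c_0\to0$, and both factors $\ln n$ disappear.
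2. **Arbitrary dependence.** Under the assumptions of LPK alone, a second method removes one factor $\ln n$ from (1). It removes both under weak dependence (Theorem 4.3).
3. **Optimality.** The rate $r^2\mathcal R$ is minimax for $r=\sigma$ and for $\sigma\le r\le c_0/\sqrt d$ (Theorem 4.4).

Section 2 gives background and Section 3 the algorithms. Section 4 states the results, Section 5 discusses their limits, and the appendix contains the proofs.

## 2. Preliminaries

### 2.1 Linear Regression with Record Linkage

The design $X$ is fixed, with rows $x_j$, and $\sigma>0$ is known. Put $\mu_j=x_j^\top\beta$. We observe $z_i=y_{\pi(i)}$, where the random permutation $\pi$ is independent of $e$. The matching probability matrix (MPM) $Q$ has entries $q_{ij}=\mathbb P(\pi(i)=j)$.

Let $W=QX$, with rows $w_i$, and let $P=Q^\top Q=(p_{jl})$. Both $Q$ and $P$ are doubly stochastic, so they have operator norm one. The Lahiri–Larsen estimator $\hat\beta^{\rm RL}=(W^\top W)^{-1}W^\top z$ is unbiased. Since $\operatorname{Cov}(z)\succeq\sigma^2I$, its covariance satisfies $\Sigma^{\rm RL}\succeq\sigma^2(W^\top W)^{-1}$.

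#### 2.1.1 Structural Schemes

The MPM does not determine the joint law of $\pi$, so we specify that law. In both schemes below, the records are divided into blocks that are permuted independently.

**Bounded blocks.** Each block has at most $m$ records. The law within a block is arbitrary.

**Exchangeable linkage errors (ELE).** Blocks have any size. Within a block, the number of correct links is fixed and the law of $\pi$ is invariant under relabelling the records. This yields the MPM of Chambers (2009). The accuracy of a block is its fraction of correct links.

### 2.2 Differential Privacy

As in the privacy proofs of LPK, inputs $(X,z,Q)$ and $(X',z',Q')$ are neighbors if $X,X'$ differ in at most one row, $z,z'$ differ in at most one entry, and $\sum_{ij}|q_{ij}-q'_{ij}|\le M$.

An algorithm is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if its outputs on neighbors have Rényi divergence at most $\rho\alpha$ at every order $\alpha>1$.

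**Lemma 2.1** (Bun and Steinke, 2016). *Adding $\mathcal N(0,B^2I/(2\rho))$ to a function of $\ell_2$-sensitivity at most $B$ is $\rho$-zCDP. The parameters $\rho$ add under adaptive composition. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

Thus $\rho=\epsilon^2/(9\ln(1/\delta))$ gives $(\epsilon,\delta)$-DP for $\epsilon\le1$ and $0<\delta\le1/2$. We assume $\rho\le1$ throughout.

### 2.3 Related Work

LPK is the closest work, and we know of no later improvement of (1). For correctly linked data, optimal or nearly optimal private rates appear in Cai et al. (2021), Varshney et al. (2022), Brown et al. (2024) and Anderson et al. (2025). Chang et al. (2026) study private Huber regression. These analyses do not use an MPM. Treating mismatches as outliers, as Slawski and Ben-David (2019) do without privacy, gives error bounds that do not vanish at a fixed mismatch rate.

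Without privacy, Chambers (2009) and Chambers et al. (2023) develop bias-corrected and robust estimating equations for linked data. Slawski et al. (2021) exploit the mixture distribution of a linked response through a pseudo-likelihood. We also use this mixture, through a bounded score related to kernel scoring rules (Gneiting and Raftery, 2007) and maximum mean discrepancy regression (Alquier and Gerber, 2024).

Several tools are borrowed. Shrinking a truncation level along the iterations follows Biswas et al. (2020) and Varshney et al. (2022). Geometric budgets are standard; see Ganesh et al. (2022). The inequality for exponential sums behind Proposition 4.1 uses an argument of Borwein and Erdélyi (2006). The lower bounds use couplings as in Acharya et al. (2021).

## 3. Differentially Private Algorithms

Let $\Pi_a$ denote projection onto the ball of radius $a$, and put $\eta=d/(Ln)$. The public parameters $c_x,L,\kappa,\gamma,r,\chi$ are defined in Section 4. Both algorithms run in polynomial time.

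### 3.1 Post-RL Annealed Kernel Descent

For a bandwidth $R\ge\sigma$, let $\bar R=\sqrt{R^2+\sigma^2}$ and

$$\psi_R(t)=\int_0^t\exp\Big(-\frac{u^2}{2R^2}\Big)du,\qquad g_R(t)=\mathbb E\,\psi_R(t+e_1)=\frac R{\bar R}\,\psi_{\bar R}(t).$$

Each $f\in\{\psi_R,g_R\}$ satisfies $|f|\le4R/3$, $0\le f'\le1$ and $|f''|\le1/R$. Define the score $s^R(b)\in\mathbb R^n$ by

$$s^R_j(b)=\sum_iq_{ij}\,\psi_R(z_i-x_j^\top b)-\sum_lp_{jl}\,g_R\big((x_l-x_j)^\top b\big).\tag{2}$$

The first sum compares record $j$ with every response that might belong to it. A mismatch contributes only $O(R)$, however large its residual. The second sum makes the score exactly centered at $b=\beta$.

The estimating equation $X^\top s^R(b)=0$ need not be monotone. We therefore start with a large bandwidth and reduce it as the iterates approach $\beta$.

> **Algorithm 1.** Input: $(X,z,Q)$ and $\rho$.
>
> 1. Set $\theta=\gamma/(40L^2)$, $\ell=\ln(3+nc_0/r)$, $T=2\lceil\theta^{-1}(\ell+\ln(c_x/\theta))\rceil$ and $b^0=0$.
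> 2. For $t=0,\dots,T-1$:
>    - Set $R_t=\max\{r,\ \chi c_0(1-2\theta)^t/\theta\}$ and $B_t=4(M+3)\eta c_xR_t$.
>    - Set $\rho_t=\rho\{1/(2T)+\theta(1-2\theta)^{T-1-t}\}$.
>    - Draw $u_t\sim\mathcal N(0,B_t^2I_d/(2\rho_t))$.
>    - Update $b^{t+1}=\Pi_{c_0}\big(b^t+\eta X^\top s^{R_t}(b^t)+u_t\big)$.
> 3. Output $\hat\beta=b^T$.

### 3.2 Post-RL Symmetrized Gradient Descent

The second method tracks $\hat\beta^{\rm RL}$. It uses the residuals

$$\tilde s_i(b)=\sum_jq_{ij}\,\Pi_R(z_i-x_j^\top b).$$

These are centered at $\beta$ for every $R$. Indeed, $\mathbb E\tilde s_i(\beta)=\sum_{j,l}q_{ij}q_{il}\,\mathbb E\Pi_R(\mu_l-\mu_j+e_1)$, and the summand is antisymmetric in $(j,l)$. Truncation can therefore be active without causing bias.

> **Algorithm 2.** Input: $(X,z,Q)$ and $\rho$.
>
> 1. Set $p=\sigma^2/\{8L^4(\sigma^2+\kappa c_0^2)\}$, $R=2c_0c_x+\sigma\sqrt{2\ln(1/p)}$ and $B=2(M+3)\eta c_xR$.
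> 2. Set $\lambda=1-1/(2L^2)$, $T=\lceil2L^2\ln n\rceil$ and $b^0=0$.
> 3. For $t=0,\dots,T-1$:
>    - Set $\rho_t=\rho(1-\lambda)\lambda^{T-1-t}$ and draw $u_t\sim\mathcal N(0,B^2I_d/(2\rho_t))$.
>    - Update $b^{t+1}=\Pi_{c_0}\big(b^t+\eta W^\top\tilde s(b^t)+u_t\big)$.
> 4. Output $\hat\beta=b^T$.

## 4. Theoretical Results

### 4.1 Privacy Guarantees

Assumptions (A1)–(A4) are those of LPK. Privacy needs only the first two.

**(A1)** Every admissible row satisfies $\|x_j\|\le c_x$.

**(A2)** Neighboring MPMs differ by at most $M$ in entrywise 1-norm.

**Theorem 4.1.** *Under (A1) and (A2), Algorithms 1 and 2 are $\rho$-zCDP.*

### 4.2 Finite-Sample Error Bounds

**(A3)** $\|\beta\|\le c_0$.

**(A4)** The eigenvalues of $dW^\top W/n$ and $dX^\top X/n$ lie in $[1/L,L]$.

Two further conditions define the parameters of the linkage. Say that $F$ has *variance proxy* $v$ if $\mathbb E\exp(t(F-\mathbb EF))\le\exp(vt^2/2)$ for all real $t$.

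**(A5) Dependence $\kappa\ge1$.** For all $a\in\mathbb R^n$ and all functions $f_i$ with $|f_i|\le1$, the sum $\sum_ia_if_i(\pi(i))$ has variance proxy $\kappa\|a\|^2$.

**(A6) Resolution $r\ge\sigma$, with constant $\gamma\in(0,1]$.** For every $R\ge r$,

$$\sum_{j,l}p_{jl}\exp\Big(-\frac{(\mu_j-\mu_l)^2}{2R^2}\Big)\,x_jx_l^\top\succeq\gamma\,W^\top W.$$

At $R=\infty$ the left side equals $W^\top W$. So (A6) says that a fraction $\gamma$ of the information survives when candidates whose means differ by much more than $r$ are treated separately. Both conditions always hold for some parameter values, and the two schemes give favorable ones.

**Proposition 4.1.** *Assume (A4).*

*(i) For blocks of size at most $m$, one may take $\kappa=m$, $r=\sigma$ and $\gamma=1/(5m)$.*

*(ii) For ELE with all accuracies at least $q_0>0$, one may take $\kappa$ to be an absolute constant, $r=\sigma$ and $\gamma=q_0^2/10$.*

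*(iii) If all $q_{ii}\ge q_0>1/2$, then (A6) holds with $r=\sigma$ and $\gamma=(2q_0-1)^2$.*

*(iv) One may always take $\kappa=n$, $\gamma=1/2$ and $r=\max\{\sigma,L\Delta\}$, where $\Delta=\max\{|\mu_j-\mu_l|:p_{jl}>0\}$.*

The required sample size depends on how evenly the rows are spread. Let $\chi\in(0,c_x]$ satisfy

$$\eta\sum_j(x_j^\top v)^2\,\mathbf 1\{|x_j^\top v|>\chi\}\le\theta^2\quad\text{for all unit vectors }v.\tag{3}$$

The choice $\chi=c_x$ is always valid.

**Theorem 4.2 (Main bound).** *Assume (A1)–(A6). There are constants $C_1,C_2$, depending only on $L,c_x,\kappa,\gamma$, such that if*

$$n\ge C_1\chi^2d(d+\ell),\qquad n^2\rho\ge C_1(M+1)^2\chi^2d^2\ell(d+\ell),\tag{4}$$

*then Algorithm 1 satisfies*

$$\mathbb E\|\hat\beta-\beta\|^2\le C_2\,r^2\left(\frac{d^2}n+\frac{(M+1)^2d^3}{n^2\rho}\right).$$

**Corollary 4.1.** *Assume (A1)–(A4), and either bounded blocks or ELE with accuracy at least $q_0$. Let $\epsilon\le1$ and $0<\delta\le1/2$, and let (4) hold with $r=\sigma$ and $\rho=\epsilon^2/(9\ln(1/\delta))$. Then Algorithm 1 is $(\epsilon,\delta)$-DP and*

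$$\mathbb E\|\hat\beta-\beta\|^2\le C\sigma^2\left(\frac{d^2}n+\frac{(M+1)^2d^3\ln(1/\delta)}{n^2\epsilon^2}\right),$$

*where $C$ depends only on $L$, $c_x$, and $m$ or $q_0$.*

The first term has the order of the least squares risk with correct links. The private estimator can thus beat the non-private $\hat\beta^{\rm RL}$ by an arbitrarily large factor, as in the example of Section 1.

**Remark 4.1.** With $\chi=c_x$, the first part of (4) asks for $n\gtrsim d^2$, up to logarithms. The second part is, up to logarithms, already needed for (1) to fall below the trivial bound $c_0^2$.

Well-spread designs need less. Let the rows be independent and uniform on the unit sphere, with $n\ge Cd$. At most $k=1/(\eta\chi^2)$ rows contribute to (3). By Vershynin (2018, Theorem 4.6.1) and a union bound, with high probability every set of at most $k$ rows has squared operator norm $O(1+(k/d)\ln(3n/k))$. Hence $\chi=O(d^{-1/2})$ is valid, and (4) is linear in $d$ up to logarithms.

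The next result has no sample size condition. Taking $\kappa=n$, it applies to every law of $\pi$.

**Theorem 4.3 (Arbitrary dependence).** *Under (A1)–(A5), Algorithm 2 satisfies*

$$\mathbb E\|\hat\beta-\beta\|^2\le C\operatorname{tr}\Sigma^{\rm RL}+C\big(c_0^2+\sigma^2\ln(3\kappa)\big)\frac{(M+1)^2d^3}{n^2\rho},$$

*where $C$ depends only on $L$ and $c_x$.*

### 4.3 Lower Bounds

Let $\mathcal P(r)$ be the class of designs, coefficients and laws of $\pi$ that satisfy (A1) and (A3)–(A6).

**Theorem 4.4.** *Let $n\ge18d$, $c_x\ge2$ and $\gamma\le1/2$, and let $L$ and $\kappa$ exceed suitable absolute constants. There is an absolute $c>0$ such that every $\rho$-zCDP estimator satisfies the following.*

*(i) $\sup_{\mathcal P(\sigma)}\mathbb E\|\hat\beta-\beta\|^2\ge c\min\{c_0^2,\sigma^2\mathcal R\}$, even with blocks of size at most two.*

*(ii) If $d\ge2$ and $\sigma\le r\le c_0/\sqrt d$, then $\sup_{\mathcal P(r)}\mathbb E\|\hat\beta-\beta\|^2\ge c\,r^2\min\{d,\mathcal R\}$.*

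*The same bounds hold for $(\epsilon,\delta)$-DP estimators with $\epsilon\le1$ and $\delta\le\epsilon/4$, with $\rho$ replaced by $\epsilon^2$.*

Condition (4) with $\chi=c_x$ and $C_1$ large implies $\mathcal R\le1$. Under it, the minimax zCDP risk in both cases is therefore of exact order $\min\{c_0^2,r^2\mathcal R\}$.

Part (ii) shows that (A4) and weak dependence alone do not give the rate $\sigma^2\mathcal R$. Some control of dependence is also necessary. If all pairs in the example of Section 1 are swapped together with probability $1/4$, then $\beta=c_0$ and $\beta=-c_0$ give data laws at total variation distance at most $1/2$, for every $n$ and $\sigma$.

## 5. Discussion

In the worst case over $\mathcal P(r)$, linkage acts on private regression through two quantities. The resolution replaces the noise level, and the sensitivity $M$ divides the privacy budget by $(M+1)^2$. The lower bound in $M$ concerns a secondary analyst who knows only (A2) about how the linker responds to a changed record.

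Several limitations remain. Algorithm 1 uses the Gaussian error law and the exact value of $\sigma$. The dependence on $L$, $\kappa$ and $\gamma$, and hence on the block size, is not optimized, and we do not show that (4) is necessary. The bounds match under zCDP, but differ by $\ln(1/\delta)$ under $(\epsilon,\delta)$-DP. We have not evaluated the algorithms numerically.

## Appendix A. Proofs

By (A4), $\|\sqrt\eta X\|\le1$ and $L^{-2}I\preceq\eta W^\top W\preceq I$. Also $c_x^2\ge1/L$, so $c_x\ge\theta$. The variables $e_{\pi(i)}$ are independent $\mathcal N(0,\sigma^2)$ and independent of $\pi$.

### A.1 Lemmas

For $R\ge r$, define $\xi^R=s^R(\beta)$ and

$$\zeta^R_j=\sum_iq_{ij}\psi_R'(z_i-\mu_j)-\sum_lp_{jl}g_R'(\mu_l-\mu_j),\qquad Z_R=\eta X^\top\operatorname{diag}(\zeta^R)X.$$

Both sums lie in $[0,1]$, so $|\zeta_j^R|\le1$.

**Lemma A.1.** *For every $a\in\mathbb R^n$, the variables $a^\top\xi^R$ and $a^\top\zeta^R$ are centered. They have variance proxies $4\kappa R^2\|a\|^2$ and $2\kappa\|a\|^2$, respectively.*

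*Proof.* We have $\mathbb E\psi_R(z_i-\mu_j)=\sum_lq_{il}g_R(\mu_l-\mu_j)$, and likewise for derivatives. Since $\sum_iq_{ij}q_{il}=p_{jl}$, both vectors are centered.

If $|f_i|\le1$, then $\sum_ia'_if_i(z_i)$ has variance proxy $(1+\kappa)\|a'\|^2$. To see this, apply Hoeffding's lemma given $\pi$, and then (A5) to the conditional mean.

Up to a constant, $a^\top\xi^R$ is such a sum with $a'=(4R/3)Q|a|$, and $a^\top\zeta^R$ is one with $a'=Q|a|$. Finally, $\|Q|a|\|\le\|a\|$. ∎

**Lemma A.2.** *Let $R\ge r$ and $h=b-\beta$, with $\chi\|h\|\le\theta R$. Then*

$$\|h+\eta X^\top s^R(b)\|\le(1-8\theta+\|Z_R\|)\,\|h\|+\|\eta X^\top\xi^R\|.$$

*Proof.* Put $\omega(y)=\min\{|y|,y^2/R\}$. For $f\in\{\psi_R,g_R\}$,

$$|f(t+y)-f(t)-f'(t)y|\le\omega(y).$$

Also $\omega(y-y')\le4\omega(y)+4\omega(y')$. Expanding (2) at $\beta$ therefore gives

$$s^R(b)=\xi^R-JXh-\operatorname{diag}(\zeta^R)Xh+v,\qquad J_{jl}=p_{jl}\,g_R'(\mu_l-\mu_j),$$

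where $|v|\le5\omega(Xh)+4P\omega(Xh)$ entrywise.

On rows with $|x_j^\top h|\le\chi\|h\|$ we have $\omega(x_j^\top h)\le\theta|x_j^\top h|$. The other rows are controlled by (3). Hence $\sqrt\eta\|\omega(Xh)\|\le2\theta\|h\|$, and $\|\eta X^\top v\|\le18\theta\|h\|$.

The symmetric matrix $J$ lies entrywise between $0$ and $P$, so $\|J\|\le1$. Apply (A6) at $\bar R$ and use $R/\bar R\ge1/\sqrt2$. This gives

$$26\theta I\preceq\frac{\gamma}{\sqrt2L^2}I\preceq\eta X^\top JX\preceq I.$$

Thus $\|h-\eta X^\top JXh\|\le(1-26\theta)\|h\|$. The triangle inequality finishes the proof. ∎

**Lemma A.3.** *If $\varsigma$ is a uniformly random injection between finite sets and $|f_i|\le1$, then $\sum_ia_if_i(\varsigma(i))$ has variance proxy $4\|a\|^2$.*

*Proof.* We use the classical martingale argument, revealing the values in order of decreasing $|a_i|$. Two choices for $\varsigma(i)$ can be coupled by exchanging them. This changes term $i$ and at most one later term. The $i$th martingale increment thus has range at most $4|a_i|$, and Hoeffding's lemma applies. ∎

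**Lemma A.4.** *Let $Q$ be block diagonal. Suppose $z'=\tau z$, where $\tau$ is a random product of $F$ within-block transpositions and*

$$\mathbb EF\le F_0:=\frac{M+1}{48\sqrt\rho}.$$

*Let $S$ be an independent, uniformly random within-block permutation matrix. The outputs of a $\rho$-zCDP algorithm on $(X,Sz,SQ)$ and $(X,Sz',SQ)$ are at total variation distance at most $7/8$. The same holds for $(\epsilon,\delta)$-DP with $\rho=\epsilon^2$ and $\delta\le\epsilon/4$.*

*Proof.* Outputs on neighbors are at distance at most $\frac34\sqrt\rho$. For zCDP this follows from Pinsker's inequality. For $(\epsilon,\delta)$-DP the distance is at most $\tanh(\epsilon/2)+\delta\le3\epsilon/4$.

If $M<1$, join the two inputs by $2F$ changes of a response.

If $M\ge1$, replace $S$ by $S\tau^{-1}$ in the second input. This preserves its law and turns it into $(X,Sz,S\tau^{-1}Q)$. The two MPMs now differ by at most $4F$. The segment between them consists of doubly stochastic matrices, so $\lceil4F/M\rceil$ steps join them.

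In both cases at most $1+8F/(M+1)$ steps suffice. The distance is therefore at most $\frac34\sqrt\rho\,(1+8F_0/(M+1))\le7/8$. ∎

### A.2 Proofs

**Proof of Theorem 4.1.** Fix $b$. The vector $X^\top s^R(b)$ is the difference of two double sums, with weights $q_{ij}$ and $p_{jl}$, of vectors of norm at most $4c_xR/3$.

Between neighbors, these weights change by at most $M$ and $2M$ in entrywise 1-norm. The second bound follows from $P-P'=(Q-Q')^\top Q+Q'^\top(Q-Q')$. In each sum, the vectors change only in one row and one column, whose total weight is at most two. The sensitivity is therefore at most

$$(3M+8)\cdot 4c_xR/3\le4(M+3)c_xR.$$

For Algorithm 2, the same reasoning gives $\|\tilde s-\tilde s'\|_1\le(M+4)R$ and $\sum_i\|w_i-w_i'\|\le(M+2)c_x$. So $W^\top\tilde s(b)$ has sensitivity at most $2(M+3)c_xR$.

In both algorithms $\sum_t\rho_t\le\rho$. Apply Lemma 2.1. ∎

**Proof of Proposition 4.1.**

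*Resolution.* Let $G_{jl}=\exp(-(\mu_j-\mu_l)^2/(2R^2))$, and let $\circ$ denote the entrywise product. For (i)–(iii) it suffices to show $P\circ G\succeq\gamma P$. With $U\sim\mathcal N(0,1)$,

$$v^\top(P\circ G)v=\sum_i\mathbb E|F_i(U)|^2,\qquad F_i(t)=\sum_jq_{ij}v_j\exp(\mathrm it\mu_j/R),$$

while $v^\top Pv=\sum_i|F_i(0)|^2$.

In case (i), $F_i$ lies in a translation-invariant space spanned by at most $m$ exponentials. Take an orthonormal basis $(\phi_k)$ of this space in $L^2[-\frac12,\frac12]$. The integral of $\sum_k|\phi_k|^2$ is at most $m$, so this sum is at most $m$ at some point $t_0$ of the interval. By Cauchy–Schwarz, every $F$ in the space satisfies $|F(t_0)|^2\le m\int_{-1/2}^{1/2}|F|^2$. Taking $F=F_i(\cdot-t_0)$ gives

$$|F_i(0)|^2\le m\int_{-1}^1|F_i|^2\le5m\,\mathbb E|F_i(U)|^2,$$

because the normal density exceeds $1/5$ on $[-1,1]$.

Next, if $P\succeq\gamma I$, the Schur product theorem gives $P\circ G\succeq\gamma I\succeq\gamma P$. In case (iii), $\|Q-q_0I\|\le1-q_0$, so $P\succeq(2q_0-1)^2I$.

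In case (ii), argue block by block. A block of size $k\ge2/q_0$ and accuracy $q$ has a symmetric MPM with least eigenvalue $(kq-1)/(k-1)\ge q_0/2$. Smaller blocks are covered by (i).

In case (iv), $P-P\circ G$ lies entrywise between $0$ and $P/(2L^2)$. Its norm is thus at most $1/(2L^2)$, and $X^\top X\preceq L^2W^\top W$.

*Dependence.* A block $\mathcal B$ of size at most $m$ contributes a term bounded by $\|a_{\mathcal B}\|_1\le\sqrt m\|a_{\mathcal B}\|$. Hoeffding's lemma gives $\kappa=m$. Treating all records as one block gives $\kappa=n$.

For ELE, it suffices to treat one block, of size $k$. Condition on the cycle type, which does not change the MPM and hence does not change the mean. Then $\pi=\varsigma\pi_0\varsigma^{-1}$, with $\pi_0$ fixed and $\varsigma$ uniform. The sum in (A5) becomes

$$\sum_ta_{\varsigma(t)}f_{\varsigma(t)}\big(\varsigma(\pi_0(t))\big).$$

The fixed points of $\pi_0$ contribute a sum covered by Lemma A.3, applied to $\varsigma^{-1}$. By coloring the cycles, split the other indices into three sets $I$ with $I\cap\pi_0(I)=\emptyset$. Each has $|I|\le k/2$.

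Given $\varsigma|_I$, with image $A$, the sum over $I$ is covered by Lemma A.3. Its conditional mean is

$$\sum_{i\in A}a_i\bar f_i+\sum_{i\in A}a_i\big(\bar f_i(A^c)-\bar f_i\big),$$

where $\bar f_i$ and $\bar f_i(A^c)$ are the averages of $f_i$ over the block and over $A^c$. Lemma A.3 covers the first sum. It also shows that each difference in the second has sub-Gaussian norm $O(k^{-1/2})$. The second sum therefore has sub-Gaussian norm $O(\|a\|_1/\sqrt k)=O(\|a\|)$.

Adding these finitely many contributions gives a variance proxy $O(\|a\|^2)$. ∎

**Proof of Theorem 4.2.** Constants $c,C$ depend only on $L,c_x,\kappa,\gamma$. Put $h_t=b^t-\beta$ and $D_t=\theta R_t/\chi$. Let $\mathcal E$ be the event that, for all $t<T$,

$$\|Z_{R_t}\|\le4\theta,\qquad\|\eta X^\top\xi^{R_t}\|\le\theta D_t,\qquad\|u_t\|\le\theta D_t.$$

The bandwidths are deterministic, so $\mathcal E$ does not involve the iterates.

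*Step 1: probability of $\mathcal E$.* Take a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a vector $Y$ is at most twice the maximum of $|v^\top Y|$ over the net. The norm of a symmetric matrix $Z$ is at most twice the maximum of $|v^\top Zv|$.

Fix $v$ in the net. By (3), rows with $|x_j^\top v|>\chi$ contribute at most $\theta^2\le\theta$ to $|v^\top Z_{R_t}v|$. The other rows contribute $a^\top\zeta^{R_t}$ for a fixed vector $a$ with $\|a\|^2\le\eta\chi^2$. Lemma A.1 gives

$$\mathbb P(|v^\top Z_{R_t}v|>2\theta)\le2\exp\big(-c/(\eta\chi^2)\big).$$

Similarly, $v^\top\eta X^\top\xi^{R_t}$ has variance proxy $4\kappa\eta R_t^2$. The Gaussian variable $v^\top u_t$ has variance at most $TB_t^2/\rho$. Since $D_t/R_t=\theta/\chi$, a union bound gives

$$\mathbb P(\mathcal E^c)\le6T\,9^d\exp\left(-c\min\left\{\frac1{\eta\chi^2},\ \frac{\rho}{(M+1)^2\eta^2\chi^2T}\right\}\right).$$

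We have $T\le C\ell$. For $C_1$ large, (4) therefore makes this probability at most $\exp(-2\ell)\le r^2/(nc_0)^2$. As $\|h_T\|\le2c_0$, the event $\mathcal E^c$ contributes at most $4r^2/n^2$ to the risk.

*Step 2: on $\mathcal E$, $\|h_t\|\le D_t$ for all $t<T$.* This holds at $t=0$ because $D_0\ge c_0$. Suppose it holds at $t$. Projection does not increase the distance to $\beta$, so Lemma A.2 gives

$$\|h_{t+1}\|\le(1-4\theta)\|h_t\|+\|\eta X^\top\xi^{R_t}\|+\|u_t\|.\tag{5}$$

The right side is at most $(1-2\theta)D_t\le D_{t+1}$. In particular, (5) holds at every step.

*Step 3: the last $T/2$ iterations.* By the choice of $T$,

$$(1-2\theta)^{T/2}\le\frac{\theta r}{nc_0c_x}.$$

Hence $R_t=r$ for $t\ge T/2$. Iterating (5) from $T/2$ gives, on $\mathcal E$,

$$\|h_T\|\le\frac{2r}n+\frac{\|\eta X^\top\xi^r\|}{4\theta}+\sum_{k=0}^{T/2-1}(1-4\theta)^k\|u_{T-1-k}\|.$$

Lemma A.1 gives $\mathbb E\|\eta X^\top\xi^r\|^2\le4\kappa r^2\eta d$. The geometric part of the budget gives

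$$\mathbb E\|u_{T-1-k}\|^2\le C(1-2\theta)^{-k}\,\frac{(M+1)^2\eta^2r^2d}{\rho}.$$

The series $\sum_k(1-4\theta)^k(1-2\theta)^{-k/2}$ converges. Minkowski's inequality and $\eta\le d/n$ complete the proof. ∎

Corollary 4.1 follows from Theorems 4.1 and 4.2, Proposition 4.1 and Lemma 2.1.

**Proof of Theorem 4.3.** Constants depend only on $L$ and $c_x$. Put $H=\eta W^\top W$ and $\xi=\tilde s(\beta)$. Note that $\operatorname{tr}\Sigma^{\rm RL}\ge\sigma^2\eta d$.

*Contraction.* Let $\mathcal I=\{i:|e_{\pi(i)}|>R-2c_0c_x\}$. Indices belong to $\mathcal I$ independently, with a common probability $p'\le p$. For $\|b\|\le c_0$ and $h=b-\beta$,

$$\tilde s(b)=\xi-Wh+v,$$

where $v$ vanishes outside $\mathcal I$ and $|v|\le Q|Xh|$ entrywise. Hence $\|\eta W^\top v\|\le\|H_{\mathcal I}\|^{1/2}\|h\|$, where $H_{\mathcal I}=\eta\sum_{i\in\mathcal I}w_iw_i^\top$.

We have $\|p'H\|\le1/(8L^4)$ and $\mathbb E\|H_{\mathcal I}-p'H\|_F^2\le pn\eta^2c_x^4$. By Markov's inequality, $\|H_{\mathcal I}\|\le1/(4L^4)$ except with probability $Cpd^2/n$. The exceptional event contributes at most $Cc_0^2pd^2/n\le C\operatorname{tr}\Sigma^{\rm RL}$ to the risk. Outside it, $h_t=b^t-\beta$ satisfies

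$$\|h_{t+1}\|\le\lambda\|h_t\|+\|\eta W^\top\xi\|+\|u_t\|.\tag{6}$$

*Statistical error.* Write $\xi=(z-W\beta)-\nu$, so that $\nu$ is centered. First,

$$\mathbb E\|\eta W^\top(z-W\beta)\|^2=\mathbb E\|H(\hat\beta^{\rm RL}-\beta)\|^2\le\operatorname{tr}\Sigma^{\rm RL}.$$

Each $\nu_i=\sum_jq_{ij}\{z_i-\mu_j-\Pi_R(z_i-\mu_j)\}$ is a 1-Lipschitz function of $z_i$. So $\operatorname{Cov}(\nu\mid\pi)\preceq\sigma^2I$. The conditional mean of $\nu_i$ is a function of $\mu_{\pi(i)}\in[-c_0c_x,c_0c_x]$ with derivative in $[0,p]$. By (A5),

$$\operatorname{Cov}\big(\mathbb E[\nu\mid\pi]\big)\preceq\kappa p^2c_0^2c_x^2I\preceq C\sigma^2I.$$

Therefore $\mathbb E\|\eta W^\top\xi\|^2\le C\operatorname{tr}\Sigma^{\rm RL}$.

*Conclusion.* Iterate (6) and apply Minkowski's inequality. The initial error contributes at most $c_0^2/n^2$, and the privacy noise contributes at most $CdB^2/\rho$. Finally, $1+\kappa c_0^2/\sigma^2\le\kappa(1+c_0^2/\sigma^2)$ gives $R^2\le C(c_0^2+\sigma^2\ln(3\kappa))$. ∎

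**Proof of Theorem 4.4.** Let $v_1,\dots,v_d$ be the standard basis. In both constructions, $k\in\{d-1,d\}$ coordinates of $\beta$ are independent and uniform on $\{\pm a\}$. Unused records have $x=0$ and are correctly linked.

We then relabel the rows of $(z,Q)$ at random within blocks, as in Lemma A.4. This places a prior on the linkage, and it preserves $P$, $W^\top W$ and (A5).

Suppose that reversing any one sign changes the law of the output by at most $7/8$ in total variation. Then each sign is guessed wrongly with probability at least $1/16$. The risk is therefore at least $ka^2/16$, by Assouad's argument.

*Part (i).* Let $N=\lfloor n/(2d)\rfloor$. For each $l\le d$, take $N$ blocks with covariates $(v_l,-v_l)$. Before relabelling, $Q=I$. All assumptions hold if $a\le c_0/\sqrt d$.

Reversing $\beta_l$ changes the law of the responses in each of $N$ blocks from $f_+$ to $f_-$, where $f_\pm=\mathcal N(\pm(a,-a),\sigma^2I_2)$. The total Kullback–Leibler divergence is $4Na^2/\sigma^2$. By Pinsker's inequality, $a\le\sigma/\sqrt{8N}$ suffices.

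Alternatively, note that exchanging the two coordinates maps $f_+$ to $f_-$. Draw $Y\sim f_+$, keep it with probability $\min\{1,f_-(Y)/f_+(Y)\}$, and otherwise exchange its coordinates. The result has law $f_-$. An exchange occurs with probability $\operatorname{TV}(f_+,f_-)\le2a/\sigma$. By Lemma A.4, $a\le\sigma F_0/(2N)$ also suffices.

Take the larger of these two values of $a$, capped at $c_0/\sqrt d$. This proves (i).

*Part (ii): construction.* Now let $N=n/(18d)$. Let $H,K$ be positive integers, chosen below, with $N/4\le HK^2\le N$. Set $L_0=324$, $a=r/(4L_0K)$ and $\beta_d=c_0/2$.

Take $18HK^2$ correctly linked records with $x=v_d$. For each $l<d$, form one block whose positions are split into a positive and a negative group, each of size $9HK^2$. The block has two kinds of records.

- *Signal records.* For each integer $|j|<K$, there are $H(K-|j|)$ records with $x=v_l+(2ja/\beta_d)v_d$. Their responses go to the positive group. Each has a partner with covariate $-x$, whose response goes to the negative group.
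- *Background records.* For $0\le j<K$, there are $8HK$ pairs with $x=\pm((2j+1)a/\beta_d)v_d$. An independent fair coin sends one response of the pair to each group.

Within each group, the responses are placed in uniformly random order.

*Part (ii): assumptions.* The last coordinate of $x$ in these blocks is at most $d^{-1/2}$ in absolute value. Hence $\|x\|\le2$. Also $\|\beta\|\le c_0$.

The rows of $W$ in block $l$ are $\pm v_l/9$. The matrix $X^\top X$ is diagonal, with entries $2HK^2$ for $l<d$ and a last entry between $18HK^2$ and $2n/d$. So (A4) holds with $L_0$. Since $\Delta\le4Ka=r/L_0$, Proposition 4.1(iv) gives (A6).

To check (A5) for a coefficient vector $\alpha$, apply Lemma A.3 given the coins. One coin in block $\mathcal B$ changes the conditional mean by at most $2\|\alpha_{\mathcal B}\|_1/(9HK^2)$. The squares of these changes sum to at most $8\|\alpha\|^2$. Thus $\kappa$ is an absolute constant.

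*Part (ii): reversing a sign.* If $\beta_l=a$, the positive group contains $H(K-j)$ signal means equal to $(2j+1)a$ and $H(K-j-1)$ equal to $-(2j+1)a$, for $0\le j<K$. If $\beta_l=-a$, these two counts are interchanged. The means in the negative group are always the negatives of those in the positive group.

For the statistical term, take $H=1$ and $K=\lfloor\sqrt N\rfloor$. The data depend on the sign only through the $K$ total counts of the means $(2j+1)a$ in the positive group. These counts are independent shifted $\operatorname{Bin}(8K,1/2)$ variables, and reversing the sign shifts each by one.

For the mass function $f$ of $\operatorname{Bin}(B,1/2)$, with $V\sim\operatorname{Bin}(B+1,1/2)$,

$$\sum_i\Big(\sqrt{f(i)}-\sqrt{f(i-1)}\Big)^2\le\sum_i\frac{(f(i)-f(i-1))^2}{f(i)+f(i-1)}=2\,\mathbb E\Big(1-\frac{2V}{B+1}\Big)^2=\frac2{B+1}.$$

Squared Hellinger distance is subadditive over products. The total variation distance is therefore at most $\sqrt{2K/(8K+1)}\le1/2$. The risk is at least $cdr^2/N$, which is of order $r^2d^2/n$.

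For the privacy term, reversing the sign amounts to exchanging $HK$ pairs of responses between the groups. Take $K=\lceil N/F_0\rceil$.

If $K>\sqrt N$, then $K\ge2$, so $K\le2N/F_0$ and $F_0<2\sqrt N$. In this case the statistical bound already dominates the privacy term up to a constant.

Otherwise take $H=\lfloor N/K^2\rfloor$. Then $HK\le N/K\le F_0$, and Lemma A.4 applies. The risk is at least

$$cdr^2/K^2\ge c'dr^2\min\{1,F_0^2/N^2\}.$$

Combining this with the statistical bound proves (ii). ∎
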